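# ASYMPTOTIC OPTIMALITY OF THE D-GAP FUNCTION AMONG TRACTABLE ONE-POINT ERROR BOUNDS FOR GENERALIZED VARIATIONAL INEQUALITIES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study generalized variational inequalities given by a strongly monotone pair of Lipschitz mappings with known moduli and condition number $\kappa>1$, and error bounds that evaluate the mappings only at the point being tested. We measure such a bound by the largest factor by which it exceeds the smallest valid bound of this kind. For the natural residual and the regularized-gap function, this factor is at least $\sqrt{\kappa-1}$ in dimension three or more. We show that the D-gap function with two widely separated parameters achieves $1+\sqrt{\ln\kappa}$. This is optimal up to an additive term that vanishes as $\kappa\to\infty$. Any greater improvement requires a number of proximal or function evaluations exponential in the dimension, and is NP-hard for problems over polyhedra.

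**Key words.** Variational inequality, D-gap function, error bound, oracle complexity, hardness of approximation.

**AMS subject classifications.** 90C33, 90C60, 47H05.

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $f:\mathcal H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous. For $F,g:\mathcal H\to\mathcal H$, the generalized variational inequality GVIP$(F,g,f)$ asks for $\bar x\in\mathcal H$ with

$$-F(\bar x)\in\partial f(g(\bar x)).\tag{1}$$

We fix $\mu,L>0$ with $\kappa:=L^2/\mu>1$. The problem is called *admissible* if it has a solution $\bar x$ such that, for all $y\in\mathcal H$,

$$\begin{gathered}\langle F(\bar x)-F(y),g(\bar x)-g(y)\rangle\ge\mu\|\bar x-y\|^2,\\ \|F(\bar x)-F(y)\|\le L\|\bar x-y\|,\qquad \|g(\bar x)-g(y)\|\le L\|\bar x-y\|.\end{gathered}\tag{2}$$

Solodov [14] showed that the solution is then unique. He estimated $\|x-\bar x\|$ by three merit functions: the natural residual, the regularized-gap function and the D-gap function. For the classical variational inequality, the residual estimate goes back to Pang [12] and the D-gap function to [13, 16]. Bounds of this type have since been obtained for many wider classes of problems, see for example [1, 15].

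All three merit functions depend on $F$ and $g$ only through $u=g(x)$ and $w=F(x)$. We call $U(f,u,w)\in[0,+\infty]$ a *one-point error bound* if $\|x-\bar x\|\le U(f,g(x),F(x))$ for every admissible problem and every $x$. It may depend on $\mu$ and $L$. The smallest such bound is the *exact bound*

$$E(f,u,w):=\sup\{\|x-\bar x\|\mid \text{GVIP}(F,g,f)\text{ is admissible},\ g(x)=u,\ F(x)=w\}.$$

The *overestimation factor* of $U$ is the least $\rho$ such that $U\le\rho E$ for all data $(f,u,w)$, and is $+\infty$ if there is none. A bound with factor $\rho$ cannot be improved by more than $\rho$, at any point, by any other one-point bound.

In [14] the D-gap estimate is deduced from the residual estimate, and so it is never the better of the two. We show that, as error bounds, these functions in fact differ greatly. If $\dim\mathcal H\ge3$, each bound in [14] has factor at least $\sqrt{\kappa-1}$. By contrast, a suitable D-gap function gives a bound with factor at most

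$$1+\sqrt{\ln\kappa}$$

in every Hilbert space (Theorem 5). For $\kappa=10^6$ these numbers are about $1000$ and $4.7$.

Our main result is that no tractable one-point bound does appreciably better. For all sufficiently large $\kappa$, achieving the factor

$$\rho_\kappa:=1+\sqrt{\ln\kappa}-\frac{5\ln\ln\kappa}{\sqrt{\ln\kappa}}\tag{3}$$

in $\mathbb R^n$ requires at least $\frac13e^{(n-3)/8}$ evaluations of $f$ or of its proximal map, even with randomization (Theorem 7). Achieving it is NP-hard when $f$ is the indicator function of an explicitly given polyhedron (Theorem 8).

Two further results explain what the logarithmic factor depends on. If a deterministic procedure uses $k\le\ln(\kappa/2)$ proximal points but no values of $f$, and $\dim\mathcal H\ge k+2$, then the best factor is of order $\sqrt k\,\kappa^{1/(2k)}$ (Theorems 2 and 3). If $g$ is known to be the identity, the exact bound changes, and the best factor attainable with subexponentially many evaluations is of order $L/\mu$ (Theorem 9).

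The closest other work concerns the Fitzpatrick function [10], which Borwein and Dutta [6] used to construct gap functions and error bounds. The quantity $\mu E^2$ turns out to be a truncated Fitzpatrick gap. Lower estimates of the untruncated gap by proximal residuals and by distances to the graph appear in [8, 4, 9, 17]. We know of no earlier result comparing the D-gap function with the exact bound, or limiting the accuracy of all tractable one-point bounds.

We write $\delta_C$ and $N_C$ for the indicator function and the normal cone of a closed convex set $C$. The proximal map is

$$p_f^t(y):=\arg\min_z\Big\{f(z)+\frac1{2t}\|z-y\|^2\Big\},\qquad t>0.$$

A *procedure* receives $u,w,\mu,L$ and learns about $f$ through adaptively chosen calls. A *proximal call* returns $p_f^t(y)$ and a *value call* returns $f(y)$, for any $y$ and $t$ that the procedure chooses. Its other computations are unrestricted.

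## 2 Exact error bound

Given the data $(f,u,w)$, set $\varphi(z):=f(u+z)+\langle w,z\rangle$. We say that $(a,b)\in\mathcal H\times\mathcal H$ is a *feasible pair* for $\varphi$ if

$$-b\in\partial\varphi(a),\qquad \max\{\|a\|^2,\|b\|^2\}\le\kappa\langle a,b\rangle.\tag{4}$$

Let $\Psi(\varphi)$ be the supremum of $\langle a,b\rangle$ over feasible pairs. Without the second condition in (4), this supremum would be the Fitzpatrick gap of $\partial f$ at $(u,-w)$.

**Theorem 1** *For all data, $\mu E(f,u,w)^2=\Psi(\varphi)$. The value of $E$ is unchanged if $F$ and $g$ are required to be affine and to satisfy (2) with $\bar x$ replaced by an arbitrary point.*

**Proof.** For an admissible problem, put $a=g(\bar x)-u$ and $b=F(\bar x)-w$. Then (1) reads $-b\in\partial\varphi(a)$, and (2) gives

$$\max\{\|a\|^2,\|b\|^2\}\le L^2\|x-\bar x\|^2\le\kappa\langle a,b\rangle.$$

Thus $(a,b)$ is feasible, and $\mu\|x-\bar x\|^2\le\langle a,b\rangle\le\Psi(\varphi)$.

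Conversely, let $(a,b)$ be feasible and put $d=\sqrt{\langle a,b\rangle/\mu}$. Suppose that $d>0$, and identify $V=\mathrm{span}\{a,b\}$ isometrically with $\mathbb R$ or $\mathbb C$. Let the linear maps $A$ and $B$ act on $V$ as multiplication by $a/d$ and $b/d$, respectively, and on $V^\perp$ as multiplication by $\sqrt\mu$. Then $\|A\|,\|B\|\le L$ and $\langle Ay,By\rangle=\mu\|y\|^2$ for all $y$. Define

$$g(y)=u+A(y-x),\qquad F(y)=w+B(y-x),$$

and let $\bar x-x$ be the element of $V$ identified with the number $d$. We have $g(\bar x)=u+a$ and $F(\bar x)=w+b$, so $\bar x$ is a solution at distance $d$ from $x$. If $d=0$, then $a=b=0$ and the same construction works with $V=\{0\}$. ∎

The natural residual of [14] is $R_t:=u-p_f^t(u-tw)$. The point $p_t:=-R_t$ minimizes $\varphi(z)+\|z\|^2/(2t)$, so $-p_t/t\in\partial\varphi(p_t)$. The pair $(p_t,p_t/t)$ is therefore feasible for $1/\kappa\le t\le\kappa$. This gives a truncated form of Carlier's inequality [8, 4]:

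$$\|R_t\|^2/t\le\Psi(\varphi)\qquad\forall\,t\in[1/\kappa,\kappa].\tag{5}$$

## 3 Natural residual

We first determine what can be achieved with proximal points alone. The upper estimate uses a cyclic sum of the kind that defines the higher-order Fitzpatrick functions [3].

**Theorem 2** *Let $k\ge1$, $\omega=\kappa^{1/k}$ and $t_i=\omega^{2i-1-k}$ for $i=1,\dots,k$. Then*

$$(1+\sqrt k)\,\kappa^{1/(2k)}\max_{1\le i\le k}\frac{\|R_{t_i}\|}{\sqrt{\mu t_i}}$$

*is a one-point error bound with overestimation factor at most $(1+\sqrt k)\,\kappa^{1/(2k)}$.*

**Proof.** Put $a_i=p_{t_i}$, $b_i=a_i/t_i$ and $M=\max_i\|a_i\|/\sqrt{t_i}$. Let $(a,b)$ be feasible, with $P=\langle a,b\rangle$. Add the subgradient inequalities along the cycle $a,a_1,\dots,a_k,a$, and discard the nonnegative terms $\langle a_i,b_i\rangle$. Since $t_1=\omega/\kappa=1/t_k$, we get

$$P\le\langle b,a_1\rangle+\sum_{i<k}\langle b_i,a_{i+1}\rangle+\langle b_k,a\rangle\le2M\sqrt{\omega P}+(k-1)\omega M^2 .$$

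Hence $\sqrt P\le(1+\sqrt k)\sqrt\omega\,M$. On the other hand, $M^2\le\Psi(\varphi)$ by (5). Theorem 1 gives both assertions. ∎

The next result shows that other choices of proximal points, even adaptive ones, gain little. Choosing a direction orthogonal to the past computation is a standard device from [11].

**Theorem 3** *Let $\kappa\ge2$, $k\ge1$ and $\dim\mathcal H\ge k+2$. Suppose that a one-point error bound is computed by a deterministic procedure with $k$ proximal calls and no value calls. Then its overestimation factor is at least*

$$\sqrt{(k+1)(\kappa/2)^{1/k}-k}.$$

*For $k=1$ this equals $\sqrt{\kappa-1}$, and the conclusion remains true if the procedure is also given $f(u)$ and the value of $f$ at the proximal point.*

**Proof.** Take $u=w=0$, so that $\varphi=f$. Fix a unit vector $e_1$ and write $z_1=\langle z,e_1\rangle$. Let $\psi(s)$ equal $+\infty$ for $s<\kappa^{-1/2}$ and $-\ln s$ on $[\kappa^{-1/2},\kappa^{1/2}]$, and continue it affinely to the right with slope $-\kappa^{-1/2}$. Put $f_0(z)=\psi(z_1)$.

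If $-\sigma\in\partial\psi(s)$, then $\sigma s\ge1$, with equality unless $\sigma$ or $s$ equals $\kappa^{-1/2}$. Thus a feasible pair with $P=\langle a,b\rangle$ satisfies $P=1$ or $P\le\kappa^{-1/2}\sqrt{\kappa P}$. Since $(e_1,e_1)$ is feasible, $\Psi(f_0)=1$.

Run the procedure on $f_0$. Its calls $(y^i,t_i)$ return points $p^i$ with

$$(y^i-p^i)/t_i=-\sigma_ie_1,\qquad -\sigma_i\in\partial\psi(s_i),\qquad s_i:=p^i_1 .$$

Renumber them so that $s_1\le\dots\le s_k$ and $\sigma_1\ge\dots\ge\sigma_k$. Set $s_0=-\infty$, $\sigma_0=s_{k+1}=+\infty$ and $\sigma_{k+1}=0$. We construct a second function that gives the same answers.

Let $\omega=(\kappa/2)^{1/k}$ and $T=\omega^{(k+1)/2}\ge1$. For $s\in(s_i,s_{i+1})$, let $\chi(s)$ be the point of $[\sigma_{i+1},\sigma_i]$ nearest to $T$. The function

$$\tilde\psi(s):=\psi(s_1)-\int_{s_1}^s\chi$$

is convex, and $-\sigma_i\in\partial\tilde\psi(s_i)$ for $i=1,\dots,k$. We have $\chi\ge T$ on $(-\infty,s_1)$. We also have $\chi\le T$ on $(1,\infty)$, because $s_{i+1}>1$ implies $\sigma_{i+1}\le1$. Hence $c:=\min_s\{\tilde\psi(s)+Ts\}$ is attained at some $s^*\in[0,1]$, and

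$$P:=c-\tilde\psi(T)=Ts^*+\int_{s^*}^T\chi\ \ge\ \int_0^T\min\{T,\chi\}.$$

Let $\hat s_i$ be the projection of $s_i$ onto $[1/T,T]$. Since $\sigma_i\ge1/s_i$ for $1\le i\le k$, the last integrand equals $T$ on $(0,1/T)$ and is at least $1/\hat s_i$ on $(\hat s_i,\hat s_{i+1})$. The arithmetic-geometric mean inequality yields

$$P\ge1+\sum_{i=0}^k\Big(\frac{\hat s_{i+1}}{\hat s_i}-1\Big)\ge(k+1)\omega-k\ge\omega.\tag{6}$$

The definition of $c$ gives $P\le T^2$. Put $\tau=\sqrt{T^2-P}$, choose a unit vector $e_2$ orthogonal to $e_1,p^1,\dots,p^k$, and define

$$f_1(z):=\max\{\tilde\psi(z_1),\ c-Tz_1+\tau\langle e_2,z\rangle\}\quad\text{if }z_1\ge\kappa^{-1/2},$$

with $f_1(z)=+\infty$ otherwise. At each $p^i$ the maximum is attained by the first term, so $-\sigma_ie_1\in\partial f_1(p^i)$. Hence every call has the same answer for $f_1$ as for $f_0$. In addition, $f_1(p^1)=f_0(p^1)$ and $f_1(0)=f_0(0)=+\infty$.

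At $a=Te_1+\tau e_2$ the two terms are equal. So $-b\in\partial f_1(a)$ for $b=Te_1-\tau e_2$. Moreover, $\langle a,b\rangle=P$ and

$$\|a\|^2=\|b\|^2\le2T^2=\kappa\omega\le\kappa P.$$

Thus $\Psi(f_1)\ge P$. The common output for $f_0$ and $f_1$ must be at least $\sqrt{P/\mu}=\sqrt P\,E(f_0,0,0)$, and (6) completes the proof. ∎

For $k\le\ln(\kappa/2)$ we have $(\kappa/2)^{1/k}\ge e$. In the setting of Theorem 3, the best factor then lies between $\frac12\sqrt k\,\kappa^{1/(2k)}$ and $2\sqrt k\,\kappa^{1/(2k)}$. In particular, a factor $O(\sqrt{\ln\kappa})$ costs on the order of $\ln\kappa$ proximal calls when values of $f$ are unavailable.

The case $k=1$ covers every bound based on one natural residual or one regularized-gap function. It also applies to the D-gap bound of [14, Theorem 7], which by [14, Theorem 6] is at least as large as a residual bound.

## 4 D-gap function

Let $v(t):=\min_z\{\varphi(z)+\|z\|^2/(2t)\}$. In this notation, the D-gap function of [14] is

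$$H_{\alpha,\beta}=v(\beta)-v(\alpha),\qquad\alpha>\beta>0 .$$

It costs two proximal calls and two value calls. Nevertheless, it combines the residuals for all parameters between $\beta$ and $\alpha$, as the following standard facts about the Moreau envelope show.

**Lemma 4** *The function $t\mapsto\|R_t\|$ is nondecreasing, the function $t\mapsto\|R_t\|/t$ is nonincreasing, and*

$$H_{\alpha,\beta}=\int_\beta^\alpha\frac{\|R_t\|^2}{2t^2}\,dt .$$

**Proof.** Let $s<t$. Monotonicity of $\partial\varphi$ gives $\langle p_s-p_t,p_s/s-p_t/t\rangle\le0$. By the Cauchy-Schwarz inequality,

$$(\|p_s\|-\|p_t\|)(\|p_s\|/s-\|p_t\|/t)\le0,$$

which implies the first two assertions. Testing each of the two minimization problems at the minimizer of the other gives

$$\tfrac12\big(\tfrac1s-\tfrac1t\big)\|R_s\|^2\le v(s)-v(t)\le\tfrac12\big(\tfrac1s-\tfrac1t\big)\|R_t\|^2 .$$

Summing over a partition of $[\beta,\alpha]$ and refining it proves the formula. ∎

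We now compare $H_{\alpha,\beta}$ with the exact bound. The first half of the proof adapts the argument used for the regularized-gap function in [14, Theorem 5].

**Theorem 5** *Let $\lambda=\sqrt{\ln\kappa}$, $\alpha=(1+\lambda)\kappa$ and $\beta=1/\alpha$. Then, for all data $(f,u,w)$,*

$$E\ \le\ \sqrt{\frac{1+\lambda}{\lambda\mu}\,H_{\alpha,\beta}}\ \le\ (1+\lambda)\,E .$$

**Proof.** Write $\Psi=\Psi(\varphi)$ and let $(a,b)$ be feasible. Testing at $a$ gives $v(\alpha)\le\varphi(a)+\|a\|^2/(2\alpha)$. The inequality $\varphi(z)\ge\varphi(a)-\langle b,z-a\rangle$ gives $v(\beta)\ge\varphi(a)+\langle a,b\rangle-\beta\|b\|^2/2$. Therefore

$$H_{\alpha,\beta}\ge\langle a,b\rangle-\frac{\|a\|^2+\|b\|^2}{2\alpha}\ge\frac{\lambda}{1+\lambda}\langle a,b\rangle .$$

Taking the supremum, we obtain $\Psi\le\frac{1+\lambda}\lambda H_{\alpha,\beta}$.

For the other direction, split the integral of Lemma 4 at $1/\kappa$ and $\kappa$. On the two outer intervals use the monotonicity properties from that lemma. Then (5) gives

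$$H_{\alpha,\beta}\le\frac{\alpha-\kappa}2\|R_{1/\kappa}\|^2+\int_{1/\kappa}^\kappa\frac{\Psi}{2t}\,dt+\frac{\alpha-\kappa}2\,\frac{\|R_\kappa\|^2}{\kappa^2}\le\Big(\frac\lambda2+\lambda^2+\frac\lambda2\Big)\Psi .$$

Hence $\frac{1+\lambda}\lambda H_{\alpha,\beta}\le(1+\lambda)^2\Psi$. It remains to apply Theorem 1. ∎

In [14, Theorem 7], the coefficient of $\sqrt{H_{\alpha,\beta}}$ is at least $\sqrt{8\kappa/\mu}$ for every choice of parameters. Here it is $\sqrt{(1+1/\lambda)/\mu}$.

## 5 Arbitrary merit functions

To show that Theorem 5 is nearly optimal, we construct a convex set whose exact bound is small. We then add constraints that are hard to distinguish from redundant ones and that multiply the exact bound by almost $1+\lambda$.

In this section $\kappa$ is large, and $\lambda=\sqrt{\ln\kappa}$ as before. Define the rational numbers

$$r=\lceil\sqrt\kappa\,\rceil,\quad\varepsilon=\frac1{\lceil\ln\kappa\rceil},\quad J=\lfloor\varepsilon^3r^2\rfloor,\quad W=\frac{rJ}\varepsilon,\quad Z=\sum_{j=1}^J\frac1j .$$

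Then $\ln\kappa-4\ln\ln\kappa\le Z\le\ln\kappa$. Fix a rational $X$ with $1+\sqrt{Z-3}\le X\le1+\sqrt{Z-2}$. We have $1+\lambda-(4\ln\ln\kappa+3)/\lambda\le X\le1+\lambda$ and $\varepsilon\le\lambda^{-2}$. Consequently, for large $\kappa$,

$$(1-3\varepsilon)X>\rho_\kappa,\qquad \varepsilon(X+X^2)\le2.\tag{7}$$

Let $h:\mathbb R\to\mathbb R$ be the concave piecewise linear function with $h(0)=0$ and slope $J/(rj)$ on $[(j-1)r/J,\,jr/J]$ for $j=1,\dots,J$. The first and last pieces extend to $-\infty$ and $+\infty$. Thus $h(r)=Z$, and every supergradient $\sigma$ of $h$ at a point $s\ge0$ satisfies

$$0<\sigma\le J/r,\qquad\sigma s\le\max\{1,s/r\},\qquad0\le h(s)-\sigma s\le J.\tag{8}$$

Write $\mathcal H=\mathbb R^3\times\mathcal H'$, with points $z=(z_0,z_1,z_2,z')$ and coordinate vectors $e_0,e_1,e_2$. Let $S$ be a closed convex subset of the unit ball of $\mathcal H'$ with $0$ in its interior. Define the closed convex cone $K=\{z\mid z_1\ge0,\ z'\in\varepsilon z_1S\}$ and the set

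$$C_0:=\big\{z\in K\ \big|\ Wz_0+h(z_1)\ge0,\quad z_2\ge0,\quad z_2+\varepsilon^2z_1\ge(1-\varepsilon)/r\big\}.$$

For large $\kappa$, it contains the point $\bar a=(-h(rX)/W,\ rX,\ 0,\ 0)$. The affine function

$$A(z):=\big[Wz_0+Jz_1/r\big]+rX\big[z_2+\varepsilon^2z_1-(1-\varepsilon)/r\big]$$

is nonnegative on $C_0$, since both brackets are. Also, $A(\bar a)\le JX+\varepsilon^2r^2X^2\le2\varepsilon^2r^2X^2$.

Next, let $\theta\in[0,1]$ and $\gamma\in(0,1]$, and let $Q$ be a nonempty compact subset of the unit ball of $\mathcal H'$. Put

$$\Lambda:=\frac{A(\bar a)}{\gamma rX}\in\Big[0,\frac{2\varepsilon^2rX}\gamma\Big],\qquad\ell_q(z):=A(z)+\Lambda\Big(\theta z_1-\frac{\langle q,z'\rangle}\varepsilon\Big),$$

$$C_Q:=\{z\in C_0\mid\ell_q(z)\ge0\ \ \forall\,q\in Q\}.$$

By construction,

$$z\in C_0,\quad\langle q,z'\rangle\le\theta\varepsilon z_1\ \ \forall\,q\in Q\qquad\Longrightarrow\qquad z\in C_Q.\tag{9}$$

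We always take $u=0$ and $w=We_0$. For $f=\delta_C$, the function $\varphi$ is then $\varphi_C(z):=Wz_0+\delta_C(z)$.

**Lemma 6** *The following hold for all $\kappa$ above a threshold that depends only on $\gamma$.*

*(i) If $-b\in\partial\varphi_{C_0}(a)$ and $\|a\|,\|b\|\le rT$ with $T\ge1$, then $\langle a,b\rangle\le(1+\varepsilon)T$. In particular, $\Psi(\varphi_{C_0})\le(1+\varepsilon)^2$.*

*(ii) If $\langle q,s\rangle\ge\theta+\gamma$ for some $q\in Q$ and $s\in S$, then $\varphi_{C_Q}$ has a feasible pair $(a,b)$ with $\langle a,b\rangle\ge X^2$ and $(1+\varepsilon^2)\|a\|^2\le\kappa\langle a,b\rangle$.*

**Proof.** (i) The four sets whose intersection is $C_0$ have a common interior point. The sum rule for normal cones therefore gives

$$b=-We_0+\tau(We_0+\sigma e_1)+\nu'e_2+\nu(e_2+\varepsilon^2e_1)+c .$$

Here $\sigma$ is a supergradient of $h$ at $a_1$, the multipliers $\tau,\nu',\nu\ge0$ vanish for inactive constraints, and $-c\in N_K(a)$. The vector $c$ is orthogonal to $a$, $e_0$ and $e_2$.

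We have $(\tau-1)Wa_0\le(1-\tau)h(a_1)$. Indeed, this is an equality when $\tau>0$, and it is the first constraint when $\tau=0$. Hence

$$\langle a,b\rangle\le\sigma a_1+\frac{(1-\varepsilon)\nu}r+(1-\tau)\big(h(a_1)-\sigma a_1\big).\tag{10}$$

The assumptions give $a_1\le rT$, $\nu\le b_2\le rT$ and $|1-\tau|W=|b_0|\le rT$. By (8), the last term of (10) is at most $rTJ/W=\varepsilon T$.

If $\nu=0$, the first two terms sum to at most $T$, again by (8). If $\nu>0$, then $\varepsilon^2a_1\le1/r$, so $\sigma a_1\le J/(\varepsilon^2r^2)\le\varepsilon$. The first two terms then sum to at most $\varepsilon+(1-\varepsilon)T\le T$. This proves the first assertion. For the second, apply it with $T=\sqrt{\langle a,b\rangle}$ to any feasible pair with $\langle a,b\rangle\ge1$.

(ii) After moving $s$ towards the origin, we may assume that $\max_{q\in Q}\langle q,s\rangle=\theta+\gamma$. Let $q^*$ attain this maximum, and put $a=\bar a+(0,0,0,\varepsilon rXs)\in C_0$. Then

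$$\ell_q(a)=\Lambda rX(\gamma+\theta-\langle q,s\rangle)\ge0\qquad\forall\,q\in Q,$$

with equality for $q=q^*$. Thus $a\in C_Q$, and $-b\in\partial\varphi_{C_Q}(a)$ for

$$b:=\nabla\ell_{q^*}-We_0=\big(0,\ \ J/r+\varepsilon^2rX+\Lambda\theta,\ \ rX,\ \ -\Lambda q^*/\varepsilon\big).$$

Since $\ell_{q^*}(a)=0$ and $\ell_{q^*}(0)=-(1-\varepsilon)X$,

$$\langle a,b\rangle=(1-\varepsilon)X+h(rX)=Z-1+(2-\varepsilon)X.$$

By (7) and the choice of $X$,

$$\langle a,b\rangle-(1+\varepsilon)X^2=Z-(X-1)^2-\varepsilon(X+X^2)\ge0 .$$

It remains to bound the norms. We have $|a_0|\le\varepsilon X/r$, $\|a'\|\le\varepsilon rX$, $0\le b_1\le4\varepsilon^2rX/\gamma$ and $\|b'\|\le2\varepsilon rX/\gamma$. Therefore

$$\max\{(1+\varepsilon^2)\|a\|^2,\|b\|^2\}\le r^2X^2\big(1+20\varepsilon^2/\gamma^2\big)\le\kappa(1+\varepsilon)X^2\le\kappa\langle a,b\rangle .$$

The middle inequality holds for large $\kappa$, because $r^2/\kappa=1+o(\varepsilon)$. ∎

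We first apply the lemma with a random constraint. Hiding a small spherical cap from an oracle is a familiar way to prove lower bounds for radii of convex bodies [7].

**Theorem 7** *There is an absolute constant $\kappa_0$ such that the following hold for all $\kappa\ge\kappa_0$, even if $f$ is restricted to indicator functions.*

*(i) Let $\mathcal H=\mathbb R^n$ with $n\ge4$. Suppose that a randomized procedure makes at most $N$ proximal and value calls and, for all data, returns a number in $[E,\rho_\kappa E]$ with probability at least $2/3$. Then $N\ge\frac13e^{(n-3)/8}$.*

*(ii) Let $\mathcal H$ be infinite-dimensional. Then every one-point error bound computed by a deterministic procedure with finitely many calls has overestimation factor greater than $\rho_\kappa$.*

**Proof.** Let $S$ be the unit ball of $\mathcal H'$, let $\theta=\gamma=1/2$, and let $Q=\{q\}$ with $\|q\|=1$. Denote the exact bounds for $C_0$ and $C_Q$ by $E_0$ and $E_q$. Since $0\notin C_0$, (5) shows that $E_0>0$. Theorem 1, Lemma 6 and (7) give

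$$E_q\ge\frac X{1+\varepsilon}E_0>\rho_\kappa E_0.\tag{11}$$

Fix the random choices of the procedure and run it on $C_0$. With each call at a point $y$, associate the projection $p$ of $y$ onto $C_0$. If $\langle q,p'\rangle\le\|p'\|/2$, then $p\in C_Q$ by (9). Since $C_Q\subset C_0$, the point $p$ is then also the projection of $y$ onto $C_Q$. In that case either kind of call has the same answer for both sets.

In case (ii), choose $q$ orthogonal to the finitely many vectors $p'$. The outputs for $C_0$ and $C_Q$ coincide and are at least $E_q$, so (11) proves the assertion.

In case (i), choose $q$ uniformly from the unit sphere of $\mathbb R^{n-3}$. For fixed $p'$, the event $\langle q,p'\rangle>\|p'\|/2$ has probability at most $e^{-(n-3)/8}$ [2, Lemma 2.2]. So the two runs differ with probability at most $Ne^{-(n-3)/8}$. By (11), an output not exceeding $\rho_\kappa E_0$ has probability at least $2/3$ for $C_0$, and at most $1/3$ for each $C_Q$. Hence $Ne^{-(n-3)/8}\ge1/3$. ∎

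The obstruction persists when the constraints are given explicitly. We use the following result of Berman and Karpinski [5]. There is a constant $\delta>0$ such that, given an integer $k$ and a graph with $m$ vertices and degrees at most three, it is NP-hard to distinguish whether the maximum cut has at most $k$ edges or at least $k+\delta m$ edges.

**Theorem 8** *Fix $\mu$ and $L$ with $\kappa$ above a suitable absolute constant. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm returns a number in $[E,\rho_\kappa E]$ for all data $(\delta_C,u,w)$ in which $u,w$ are rational vectors and $C$ is a nonempty polyhedron given by rational linear inequalities. Here the dimension is part of the input.*

**Proof.** Take an instance of the cut problem. After adding isolated vertices and decreasing $\delta$, we may assume that $m$ is a perfect square, $\delta\le1$ is rational, and $0\le k\le3m/2$. The Laplacian $M$ of the graph is positive semidefinite, with $\|M\|\le6$. Take $\mathcal H'=\mathbb R^m$ and

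$$S=m^{-1/2}[-1,1]^m,\qquad Q=\tfrac16MS,\qquad\theta=\frac{2k}{3m},\qquad\gamma=\frac{2\delta}3 .$$

If $k^*$ is the size of the maximum cut, positive semidefiniteness gives

$$\max_{q\in Q,\,s\in S}\langle q,s\rangle=\frac16\max_{s\in S}\langle Ms,s\rangle=\frac{2k^*}{3m}.$$

Thus $C_Q=C_0$ if $k^*\le k$, by (9), while Lemma 6(ii) applies if $k^*\ge k+\delta m$.

With $Bz:=\Lambda Mz'/(6\varepsilon\sqrt m)$, we have $C_Q=\{z\in C_0\mid\|Bz\|_1\le\ell_0(z)\}$, where $\ell_0$ is $\ell_q$ for $q=0$. This set may have exponentially many facets, so we introduce additional variables on a small scale. Compute an integer $D\ge1$ of polynomial bit length such that $\|\nabla\ell_0\|\le D$ and $\|Bz\|_1\le D\|z\|$ for all $z$. Put $\eta=\varepsilon/(4Dr^2)$ and

$$C:=\Big\{(z,\eta y)\in\mathbb R^{m+3}\times\mathbb R^m\ \Big|\ z\in C_0,\quad|Bz|\le y,\quad\sum_iy_i\le\ell_0(z)\Big\},$$

where $|\cdot|$ is taken componentwise. Linear inequalities describing $C$ can be written down in polynomial time. The image of $C$ under $(z,\eta y)\mapsto z$ is $C_Q$. We keep $u=0$ and $w=We_0$.

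Suppose that $k^*\ge k+\delta m$, and let $(a,b)$ be the pair from Lemma 6(ii). Since $\eta D\le\varepsilon$, the pair $((a,\eta|Ba|),(b,0))$ is feasible for $\varphi_C$. Hence

$$\sqrt{\Psi(\varphi_C)}\ge X.\tag{12}$$

Now suppose that $k^*\le k$. Let $((a,\eta y),(b,\zeta))$ be a feasible pair for $\varphi_C$ with inner product $P\ge1$. Then $\|a\|,\|b\|,\|\zeta\|\le r\sqrt P$. Since $\ell_0(0)\le0$, we also have $\|y\|\le\ell_0(a)\le D\|a\|$.

Given $z\in C_0=C_Q$, put $\tilde y=|Bz|+t(y-|Ba|)$, where $t$ is the largest number in $[0,1]$ with $(z,\eta\tilde y)\in C$. If $t<1$, then

$$(1-t)\big\|y-|Ba|\big\|_1\le\big(\ell_0(a)-\|Ba\|_1\big)-\big(\ell_0(z)-\|Bz\|_1\big)\le2D\|z-a\|.$$

So in all cases $\|\tilde y-y\|\le3D\|z-a\|$. Testing the subgradient inequality at $(z,\eta\tilde y)$ shows that $a$ minimizes

$$\varphi_{C_0}(z)+\langle b,z\rangle+3\eta D\|\zeta\|\,\|z-a\|.$$

Consequently, there is $\tilde b$ with $-\tilde b\in\partial\varphi_{C_0}(a)$ and $\|\tilde b-b\|\le3\eta Dr\sqrt P$. Applying Lemma 6(i) with $T=(1+\varepsilon)\sqrt P$, we obtain

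$$P=\langle a,b\rangle+\eta\langle y,\zeta\rangle\le\langle a,\tilde b\rangle+4\eta Dr^2P\le(1+\varepsilon)^2\sqrt P+\varepsilon P .$$

It follows that

$$\sqrt{\Psi(\varphi_C)}\le\frac{(1+\varepsilon)^2}{1-\varepsilon}\le\frac1{1-3\varepsilon}.\tag{13}$$

By (7), (12) and (13), comparing a number in $[E,\rho_\kappa E]$ with a fixed rational threshold distinguishes the two cases. ∎

Over a polyhedron, the bound of Theorem 5 requires only two convex quadratic programs. Its guaranteed factor differs from the intractable factor $\rho_\kappa$ by $5\ln\ln\kappa/\sqrt{\ln\kappa}$, which tends to zero. We do not determine the exact threshold for a fixed $\kappa$.

## 6 Classical variational inequality

The preceding results treat both $F$ and $g$ as unknown away from $x$. Suppose instead that $g$ is known to be the identity, and that $F$ satisfies the first two inequalities in (2) with $L\ge\mu$. Let $E^{\rm id}$ be the exact bound for this class. Then

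$$E^{\rm id}=\sup\{\|a\|\mid-b\in\partial\varphi(a),\ \ \langle a,b\rangle\ge\mu\|a\|^2,\ \ \|b\|\le L\|a\|\}.\tag{14}$$

The proof is that of Theorem 1, with $A$ the identity, $x=u$, $\bar x=u+a$, and $B$ acting as multiplication by $b/a$ on $V$ and by $\mu$ on $V^\perp$. For this class, Pang's residual bound [12] already has the best tractable order.

**Theorem 9** *For all data,*

$$\|R_{1/\mu}\|\le E^{\rm id}\le(1+L/\mu)\|R_{1/\mu}\|.$$

*Let $\mathcal H=\mathbb R^n$ with $n\ge2$, and let $1\le\rho<L/(4\mu)$. Suppose that a randomized procedure makes at most $N$ calls and, for all data with $f$ an indicator function, returns a number in $[E^{\rm id},\rho E^{\rm id}]$ with probability at least $2/3$. Then $N\ge\frac13e^{(n-1)/8}$.*

**Proof.** Let $p=-R_{1/\mu}$. The pair $(p,\mu p)$ is allowed in (14), which gives the first inequality. For any allowed pair, $\langle a-p,b-\mu p\rangle\le0$. Hence $\mu\|a\|^2\le\langle a,b\rangle\le(\mu+L)\|a\|\|p\|$, which gives the second.

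For the lower bound, take $u=w=0$, $T=L/(4\mu)$ and $\Lambda=2(T-1)/T$. For a unit vector $q\in\mathbb R^{n-1}$, put

$$C_0=\{(z_1,z')\mid z_1\ge1,\ \|z'\|\le z_1\},\qquad\ell_q(z)=z_1-1+\Lambda(z_1/2-\langle q,z'\rangle),$$

and let $C_q=\{z\in C_0\mid\ell_q(z)\ge0\}$.

An allowed pair for $C_0$ has $\langle a,b\rangle>0$, so $ta\notin C_0$ for $t<1$. This forces $a_1=1$, and thus $0<E^{\rm id}\le\sqrt2$ for $C_0$.

For $C_q$, take $a=(T,Tq)$ and $b=2\mu T^2\nabla\ell_q$. Then $\ell_q(a)=0$, $\langle a,b\rangle=\mu\|a\|^2$ and $\|b\|\le2\sqrt8\,\mu T^2=L\|a\|$. Thus $E^{\rm id}\ge\sqrt2\,T$ for $C_q$.

Finally, every $z\in C_0$ with $\langle q,z'\rangle\le\|z'\|/2$ belongs to $C_q$. The argument of Theorem 7(i) now applies with the sphere of $\mathbb R^{n-1}$. ∎
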